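# Sharp Contraction of Logit Responses from Log-Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that respond to payoffs through a softmax settle on a single outcome when their responses are noisy enough. A recent theorem says how much noise suffices, in terms of a projected norm of the payoff matrix, and shows that its constant is optimal. The existing proof differentiates softmax, bounds the resulting matrix, and integrates that bound along a segment. We give a simpler proof that compares two responses directly. We divide the actions into those that gain probability and those that do not, and follow the odds between the two groups. Contraction then reduces to one scalar fact: the log-odds function has slope at least four. The point where the slope equals four gives optimality. A single application of Banach's theorem to paths gives every continuous-time conclusion. The theorem is recovered in full, with the same norm, constants, and rates.

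## 1 Introduction

Many models of learning have a circular structure: behavior determines payoffs, and payoffs determine behavior. Under entropy regularization the second step is the logit response, and the self-consistent states are logit equilibria (McKelvey & Palfrey, 1995). Strong regularization makes such a state unique and attracting, but it also makes agents less responsive to payoffs. It is therefore useful to know how little regularization suffices.

Anonymous (2027, Theorem 1) answers this question for affine payoffs; see also Wang (2026). Let $\beta$ be the inverse temperature and $W_{\tan}$ the payoff matrix projected onto zero-sum vectors. If $\beta\|W_{\tan}\|_2<2$, then repeated responses and continuous adjustment both converge exponentially to a unique fixed point. The proof works with the $n\times n$ derivative of softmax, yet the example showing that 2 is optimal has only two actions. This suggests a question: *Can the whole theorem be proved by a two-action calculation?*

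We show that it can. Given two responses, group together the actions that gain probability. A payoff change can raise the log-odds of this group by at most the gap between its largest and smallest entries. The probability gained is therefore at most one quarter of that gap. Converting the probability and the gap to Euclidean norms costs a factor $\sqrt2$ each, and

$$\sqrt2\cdot\tfrac14\cdot\sqrt2=\tfrac12$$

is exactly the sharp constant. Softmax is never differentiated.

The other parts also become shorter. Continuous adjustment is a running average of past responses, and averaging preserves contraction. This observation replaces separate arguments for local existence, continuation, and decay. For optimality, we choose a second fixed point and solve for the temperature, so no roots need to be counted.

Section 3.1 contains the complete proof. Section 3.2 and Section 4 record consequences that the proof does not need.

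## 2 Related Work

**Proofs of the norm condition.** Anonymous (2027) and Wang (2026) identify the derivative of softmax with a covariance matrix and bound its norm by a variance inequality. That step can be replaced by row sums and norm interpolation (Nair, 2026) or by a Frobenius estimate (Alghamdi et al., 2022). Each version computes the Jacobian, bounds it uniformly, and passes from the local bound to a global one. Appendices A.3 and B.2 of Anonymous (2027) give another route, through a bound on the Hessian of entropy and the variational description of softmax. Our proof uses neither matrix of derivatives and no convexity property of entropy.

**Odds and total variation.** The elementary inequalities we use are known, and we prove them where they occur. The bound on the change in the odds of an event appears in Chan & Darwiche (2005). The resulting bound on total variation has a sharper hyperbolic-tangent form in the theory of Hilbert's projective metric (Reeb et al., 2011, Proposition 7; Cohen & Fausti, 2023, Theorem 5.1). Somasundaram et al. (2026) apply that form to softmax, and Simon (1979) uses a related estimate for Gibbs measures. Grouping outcomes into two cells is the familiar first step in proving Pinsker's inequality (Cover & Thomas, 2006). Our Euclidean estimate for zero-sum vectors also occurs in the entropy argument of Anonymous (2027, equation (57)). What we add is the observation that these steps combine without loss to give the sharp Euclidean theorem.

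**Fixed-point arguments.** Solving an integral equation by iteration is Picard's method. Using it to obtain existence and stability together is also an established technique (Burton, 2006). Here the integral operator contracts on the entire half-line with the same factor as the response map. For the stopping bound we use the triangle-inequality argument found in Palais (2007).

## 3 Theory

We use Banach's theorem in its usual form: a self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point, and its iterates converge to that point from every start. Everything else is elementary.

### 3.1 A short proof of global convergence

Fix $n\ge2$, $W\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $\beta>0$. On the simplex $\Delta=\{x\in\mathbb R^n_{\ge0}:\mathbf 1^\top x=1\}$, the logit response is

$$F_\beta(x)=\sigma\big(\beta(Wx+b)\big),\qquad \sigma_k(z)=\frac{e^{z_k}}{\sum_l e^{z_l}}. \tag{1}$$

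We write $e_1,\dots,e_n$ for the coordinate vectors and $x(A)=\sum_{k\in A}x_k$ for the probability of a set of actions.

**The projected payoff matrix.** Let $\Pi$ be the orthogonal projection onto $\mathcal T=\mathbf 1^\perp$, and set $W_{\tan}=\Pi W\Pi|_{\mathcal T}$. Its spectral norm enters only through

$$u^\top Wv=u^\top W_{\tan}v\le\|W_{\tan}\|_2\,\|u\|_2\|v\|_2\qquad(u,v\in\mathcal T). \tag{2}$$

**Log-odds.** For $0<s<1$, let

$$L(s)=\log\frac{s}{1-s},\qquad\text{so that}\qquad L'(s)=\frac1{s(1-s)}\ge4=L'(\tfrac12). \tag{3}$$

The inequality in (3) gives convergence, and the equality gives optimality.

**Theorem 1** (Anonymous, 2027). *Suppose $q=\beta\|W_{\tan}\|_2/2<1$.*

*(a) For all $x,y\in\Delta$, $\|F_\beta(x)-F_\beta(y)\|_2\le q\|x-y\|_2$. There is exactly one fixed point $x^\star$, and from any $x^0\in\Delta$ the iterates $x^{k+1}=F_\beta(x^k)$ satisfy*

$$\|x^k-x^\star\|_2\le q^k\|x^0-x^\star\|_2,\qquad \|x^k-x^\star\|_2\le\frac{\|x^{k+1}-x^k\|_2}{1-q}. \tag{4}$$

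*(b) For any $x^0\in\Delta$, the equation $\dot x=F_\beta(x)-x$ with $x(0)=x^0$ has exactly one solution $x:[0,\infty)\to\Delta$. All its coordinates are positive for $t>0$, and*

$$\|x(t)-x^\star\|_2\le e^{-(1-q)t}\|x^0-x^\star\|_2.$$

*(c) The constant 2 is optimal: for no $C>2$ does $\beta\|W_{\tan}\|_2<C$ guarantee uniqueness or contraction for all systems.*

**Repeated responses.** We compare two responses through the set of actions that gain probability.

*Proof of (a).* Let $\mu=F_\beta(x)$ and $\nu=F_\beta(y)$. We may assume $\mu\ne\nu$, so $A=\{k:\mu_k>\nu_k\}$ and its complement are both nonempty. Put $\tau=\mu(A)-\nu(A)$. The positive entries of $\mu-\nu$ sum to $\tau$ and the negative entries sum to $-\tau$, so $\|\mu-\nu\|_2^2\le\tau^2+\tau^2$.

Let $d=\beta W(x-y)$, with largest entry $d_i$ and smallest entry $d_j$. Passing from $y$ to $x$ multiplies the weight $e^{\beta(Wy+b)_k}$ of action $k$ by $e^{d_k}$. The total weight of $A$ is thus multiplied by at most $e^{d_i}$, and that of its complement by at least $e^{d_j}$. The ratio of these totals is the odds of $A$. With (3), this gives

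$$4\tau\le L(\mu(A))-L(\nu(A))\le d_i-d_j. \tag{5}$$

Both $e_i-e_j$ and $x-y$ lie in $\mathcal T$, so (2) yields

$$\|\mu-\nu\|_2\le\sqrt2\,\tau\le\frac{\sqrt2}{4}\,\beta\,(e_i-e_j)^\top W(x-y)\le q\|x-y\|_2. \tag{6}$$

Banach's theorem gives $x^\star$, and iterating (6) gives the first bound in (4). The second follows from $\|x^k-x^\star\|_2\le\|x^k-x^{k+1}\|_2+q\|x^k-x^\star\|_2$. □

**Continuous adjustment.** We now apply the same contraction to whole paths.

*Proof of (b).* The continuous paths $[0,\infty)\to\Delta$ form a complete metric space under $\sup_t\|x(t)-y(t)\|_2$. The equation reads $\frac{d}{dt}(e^tx)=e^tF_\beta(x)$, so its solutions from $x^0$ are exactly the fixed points of

$$(Kx)(t)=e^{-t}x^0+\int_0^te^{s-t}F_\beta(x(s))\,ds. \tag{7}$$

The right side is an average of $x^0$ and past responses, with total weights $e^{-t}$ and $1-e^{-t}$. Hence it lies in $\Delta$ and has positive coordinates for $t>0$, and by (a), $K$ is a $q$-contraction. Banach's theorem gives the unique solution.

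Put $R=\|x^0-x^\star\|_2$. If a path satisfies $\|x(t)-x^\star\|_2\le Re^{(q-1)t}$ for all $t$, then so does its image:

$$\|(Kx)(t)-x^\star\|_2\le Re^{-t}+\int_0^te^{s-t}\,qRe^{(q-1)s}\,ds=Re^{(q-1)t}.$$

The constant path $x^\star$ satisfies this bound. So do its iterates under $K$, and so does their limit, which is the solution. □

**A two-action example.** We take $W=I$. The example of Anonymous (2027) has matrix $I-\mathbf 1\mathbf 1^\top$, which defines the same response.

*Proof of (c).* Let $n=2$, $W=I$, and $b=0$, so $\|W_{\tan}\|_2=1$. A point $(s,1-s)$ with $0<s<1$ is fixed exactly when

$$L(s)=\beta(2s-1). \tag{8}$$

The value $s=\frac12$ is always a solution. Any $s\in(\frac12,1)$ becomes a second solution when we choose $\beta=L(s)/(2s-1)$. As $s\downarrow\frac12$, this $\beta$ tends to $L'(\frac12)/2=2$, so it falls below any given $C>2$. Two fixed points rule out both uniqueness and contraction. □

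This completes the proof of Theorem 1. Table 1 lists the steps that have been replaced.

Table 1: Ingredients of the two proofs. Both use Banach's theorem to obtain $x^\star$, and both use the integral form (7).

| Conclusion | Anonymous (2027) | This paper |
|---|---|---|
| Contraction | Softmax Jacobian, covariance interpretation, variance inequality, projected chain rule, integration along a segment | Odds of one set, and $L'\ge4$ |
| Stopping bound | Sum of a geometric tail | Triangle inequality |
| Continuous adjustment | Local existence theorem, invariance, continuation theorem, differential inequality, Gronwall's lemma | One contraction on paths |
| Optimality | Root count for a hyperbolic-tangent equation | Explicit $\beta$, and $L'(\frac12)=4$ |

### 3.2 Other norms and interacting populations

Inequality (5) involves no norm, and the proof of (b) uses no inner product. The argument therefore extends with little change. Appendix A proves the following statements.

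**Other norms.** For $u,v\in\mathbb R^n$, $c\in\mathbb R$, and $1\le p\le\infty$, inequality (5) gives

$$\|\sigma(u)-\sigma(v)\|_p\le\tfrac12\|u-v+c\mathbf 1\|_p. \tag{9}$$

This recovers the bound of Nair (2026), in the shift-invariant form of Anonymous (2027, Proposition B.1), without interpolation.

**Several populations and nonlinear payoffs.** On a product of simplices, let population $a$ respond by $F^a(x)=\sigma(\beta_aG^a(x))$, and let $\Pi_a$ subtract the mean within that population. If $x\mapsto(\beta_a\Pi_aG^a(x))_a$ is $2q$-Lipschitz in Euclidean norm with $q<1$, then parts (a) and (b) hold for $F$.

**A condition on pairs of actions.** The proof tests $W$ only against differences of two rows. This leads to a condition of Dobrushin type, in the spirit of Simon (1979). Define

$$\delta(W)=\max_{i,j,k,l}\,(e_i-e_j)^\top W(e_k-e_l).$$

**Proposition 2.** *If $q_1=\beta\delta(W)/4<1$, then the conclusions of Theorem 1(a) and (b) hold with $q_1$ and $\|\cdot\|_1$ in place of $q$ and $\|\cdot\|_2$.*

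By (2), $\delta(W)\le2\|W_{\tan}\|_2$, so $q_1\le q$. Proposition 2 thus applies to every system covered by Theorem 1, although its rates are in a different norm.

## 4 Examples

We give two exact calculations. The first extends optimality to every dimension, and the second separates the two sufficient conditions.

### 4.1 Optimality for any number of actions

Let $n\ge2$ and $W=I$. Choose $x\in\Delta$ with positive entries and $x_1>x_2$, and obtain $y$ by exchanging its first two entries. With logarithms taken entrywise, set

$$\beta=\frac{\log x_1-\log x_2}{x_1-x_2},\qquad b=\beta^{-1}\log x-x.$$

Then $\beta(x+b)=\log x$ and $\beta(y+b)=\log y$, so both points are fixed. Since $1/x_1\le\beta\le1/x_2$, letting $x_1,x_2\to\frac12$ gives $\beta\to2$. Fixing the number of actions therefore does not improve the constant.

### 4.2 Dense payoffs with mixed signs

Let $n\ge4$ be a power of two and $W$ a Hadamard matrix, so its entries are $\pm1$ and $W^\top W=nI$. Choose $v\ne0$ orthogonal to both $\mathbf 1$ and $W^\top\mathbf 1$. Then $v,Wv\in\mathcal T$, which shows that $\|W_{\tan}\|_2=\sqrt n$, whereas $\delta(W)\le4$. Theorem 1 covers $\beta<2/\sqrt n$, and Proposition 2 covers every $\beta<1$.

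This comparison concerns one population. Anonymous (2027, Proposition B.3) uses Hadamard matrices across many populations, where the Euclidean condition can do better than a Dobrushin-type one.

## 5 Conclusion

The sharp norm condition for logit responses follows from the odds of a single set of actions. The minimum slope of the log-odds function accounts both for the contraction factor and for the loss of uniqueness just beyond the threshold. Continuous adjustment inherits the contraction because it averages past responses.

**Limitations and future work.** Our contribution is a proof of a known theorem, assembled from elementary ideas credited in Section 2. We have not revisited the potential, sampling, or policy-gradient results of Anonymous (2027). The bound $L'\ge4$ is wasteful for sets whose probability stays far from $\frac12$, and using the actual slope in (5) may give better conditions for strongly biased systems.

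## A Proofs of the Extensions

After (6), the proofs of Theorem 1(a) and (b) use only that the response is a contraction of a compact convex set, in some norm, and has positive coordinates. In each extension it therefore suffices to prove the Lipschitz bound.

*Proof of (9).* Put $\mu=\sigma(u)$, $\nu=\sigma(v)$, and $d=u-v$, and assume $\mu\ne\nu$. Define $A,\tau,i,j$ as in the proof of Theorem 1(a). The weights again change by the factors $e^{d_k}$, so (5) holds. The positive and negative parts of $\mu-\nu$ have disjoint supports and $\ell_p$ norms at most $\tau$. By (5) and Hölder's inequality,

$$\|\mu-\nu\|_p\le2^{1/p}\tau\le\frac{2^{1/p}}4(e_i-e_j)^\top(d+c\mathbf 1)\le\frac{2^{1/p}\,2^{1-1/p}}4\|d+c\mathbf 1\|_p.\qquad\square$$

*Proof for several populations.* Apply (9) in each block with $p=2$, choosing $c$ to subtract the mean. Squaring and summing gives

$$\|F(x)-F(y)\|_2^2\le\frac14\sum_a\big\|\beta_a\Pi_a\big(G^a(x)-G^a(y)\big)\big\|_2^2\le q^2\|x-y\|_2^2.\qquad\square$$

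*Proof of Proposition 2.* Use the notation of the proof of Theorem 1(a). The entries of $w=W^\top(e_i-e_j)$ lie in an interval of length $\delta(W)$. Let $c$ be its midpoint. Since $\mathbf 1^\top(x-y)=0$, inequality (5) gives

$$\|\mu-\nu\|_1=2\tau\le\frac\beta2(w-c\mathbf 1)^\top(x-y)\le\frac{\beta\,\delta(W)}4\|x-y\|_1.\qquad\square$$
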